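# Higher-Order Graph Learning: At Which Order Does Expressivity Start to Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement already separates almost all graphs. We ask what the higher levels of the Weisfeiler-Leman hierarchy cost in training data on such graphs. For order-$k$ message-passing networks on $n$-vertex Erdős–Rényi graphs, regularized by their Lipschitz constants, the cost is
$$n^{\max\{0,\;2^{k-1}-k-1\}}$$
graphs, up to polylogarithmic factors. Orders two and three are almost free, order four needs $n^3$ graphs, and order five needs $n^{10}$. The exponent does not depend on depth, width, or added motif counts. Below the threshold, the smoothest fit to a cycle-counting task is asymptotically constant on new graphs. Above it, we prove uniform convergence. The generalized Tree Mover's Distance does not detect this threshold: from order three and depth two on, it keeps exponentially many random graphs far apart.

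## 1 Introduction

The expressivity of graph neural networks (GNNs) is commonly raised in one of two ways. One appends motif counts to the node features (Barceló et al., 2021). The other passes messages between $k$-tuples of vertices, following the Weisfeiler-Leman (WL) hierarchy (Morris et al., 2019).

Maskey et al. (2026) treat both through a generalized Tree Mover's Distance (TMD). They bound the generalization gap using the distance between training and test graphs, and show that unnecessary motifs can enlarge the bound. Their main synthetic task labels a random graph by whether its number of short cycles exceeds the median. They note that comparing models governed by different TMDs remains difficult. Since a larger upper bound also does not establish harm, we ask:

1. On a fixed task of this kind, how many training graphs does each level of the hierarchy need?
2. Does the generalized TMD predict this number?

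A count suggests the first answer. After one layer, a $k$-tuple knows the number of common neighbors of each of its $2^k-2$ nonempty proper subsets. In a random graph, each number ranges over about $\sqrt n$ values. This gives about $n^{2^{k-1}-1}$ colors, of which one graph uses at most $n^k$. So with fewer than $n^{2^{k-1}-k-1}$ training graphs, each graph has private colors in which its label can be stored. We prove that this count is exact, and that further layers offer no better way to memorize.

### 1.1 Our Contribution

Put $\alpha_k=\max\{0,2^{k-1}-k-1\}$. We measure a network by the product of its Lipschitz constants. This complexity must be of order at least $n$ for the output to vary on random graphs, and order $n$ suffices for the cycle task.

Networks of complexity $O(n)$ generalize uniformly from $n^{\alpha_k}\operatorname{polylog}n$ graphs (Theorem 4.1). For $k\ge4$, networks of complexity $o(n)$ fit every labeling of $o(n^{\alpha_k})$ graphs (Theorem 4.2). Together, these results give the sample complexity of the smoothest fit on the cycle task, up to logarithms (Theorem 5.1):

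| Order $k$ | 2 (the 1-WL level) | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Training graphs | polylog | polylog | $n^3$ | $n^{10}$ | $n^{25}$ |

Adding any finite family of motifs leaves the table unchanged. The answer to the second question is negative (Proposition 3.2).

### 1.2 Related Work

**Expressivity in GNNs.** Standard message passing is bounded by 1-WL (Xu et al., 2019; Morris et al., 2019), which nevertheless identifies almost every graph (Babai et al., 1980). Chuang and Jegelka (2022) introduced the TMD, and Böker et al. (2023) studied related metrics for sums normalized by the graph order. Adam-Day et al. (2023) proved zero-one laws for fixed GNN classifiers on Erdős–Rényi graphs. We work at the first scale of complexity at which outputs stop being asymptotically constant.

**Generalization in GNNs.** Existing bounds use widths and weight norms (Garg et al., 2020; Liao et al., 2021), numbers of WL classes (Morris et al., 2023; Carrasco et al., 2025), or coverings of graph space (Levie, 2023; Vasileiou et al., 2025). Franks et al. (2024) and Li et al. (2025) relate the effect of expressivity to margins and class separation. Outside graph learning, von Luxburg and Bousquet (2004) studied classifiers of minimal Lipschitz constant, and Bubeck and Sellke (2021) studied the Lipschitz cost of memorization.

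**Comparison with Prior Work.** The closest results are those of Maskey et al. (2026), Franks et al. (2024), and Carrasco et al. (2025). Counting WL classes cannot rank the levels in our setting, since every level separates the sample. For $k\ge3$ and at least two layers, arguments that use only Lipschitz continuity in the TMD need exponentially many graphs. Our bound is polynomial, allows unlimited width, and is matched by a lower bound. To our knowledge, it is the first sharp sample-size exponent for the whole hierarchy on one fixed distribution.

## 2 Preliminaries

Fix $k\ge2$, a depth $T\ge1$, a probability $p\in(0,1)$, and a finite, possibly empty, family $\mathcal F$ of rooted graphs. Positive constants $C,c$ depend only on these and may change between occurrences. Put
$$d=2^{k-1}-1,\qquad\text{so that}\qquad \alpha_k=\max\{0,d-k\}.$$
Graphs have vertex set $V=[n]$, and $|\cdot|$ is the Euclidean norm. "With high probability" refers to $n\to\infty$.

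The *type* $a(v)$ of a tuple $v$ records the equalities and edges among its entries. We write $v[j\to z]$ for $v$ with entry $j$ replaced by $z$, and $v_{-j}$ for $v$ with that entry deleted. For a vertex $z$, the vector $\tau(z)$ lists, for each $P\in\mathcal F$, the number of homomorphisms $P\to G$ sending the root to $z$, divided by $n^{|V(P)|-1}$.

**Definition 2.1 ($k$-MPNN).** The initial state $x^0(v)$ of $v\in V^k$ consists of a one-hot encoding of $a(v)$ and of $\tau(v_1),\dots,\tau(v_k)$. For $t=1,\dots,T$,
$$m^t_j(v)=\frac1n\sum_{z\in V}g^t_j\big(x^{t-1}(v[j\to z])\big),\qquad x^t(v)=f^t\big(x^{t-1}(v),m^t_1(v),\dots,m^t_k(v)\big).$$
The output is $h(G)=f^{\rm out}\big(n^{-k}\sum_v x^T(v)\big)\in\mathbb R$. All $f^t$ and $g^t_j$ are 1-Lipschitz maps between Euclidean spaces of arbitrary finite dimension. The *complexity* of the network is $L(h)=\operatorname{Lip}(f^{\rm out})$.

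Layers with larger Lipschitz constants can be rescaled to this form, and $L(h)$ is then the product of all the constants. With $\mathcal F=\emptyset$, order 2 corresponds to 1-WL and order 3 to folklore 2-WL.

Our theorems also hold for plain sums, with $L(h)$ replaced by $n^{T+k}L(h)$. Indeed, dividing the states of layer $t$ by $n^t$ turns such a network into one as above. The networks we construct never use the first argument of $f^t$, so they convert back.

## 3 Generalized Tree Mover's Distance on Random Graphs

We use the $k$-TMD of Maskey et al. (2026) with normalized sums, matching children separately for each position. For tuples $v$ in $G$ and $v'$ in $H$, let $\mathrm{TD}^0(v,v')=|x^0(v)-x^0(v')|$ and
$$\mathrm{TD}^{t+1}(v,v')=\mathrm{TD}^0(v,v')+\sum_{j=1}^k\min_\sigma\frac1n\sum_z \mathrm{TD}^t\big(v[j\to z],v'[j\to\sigma(z)]\big).$$
Then $k\text{-TMD}(G,H)=\min_\sigma n^{-k}\sum_v\mathrm{TD}^T(v,\sigma(v))$. Both minima are over bijections. Proofs for this section are in Appendices A and B.

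**Lemma 3.1.** Let $h$ be a $k$-MPNN of complexity $L$, or any function that is $L$-Lipschitz in the $k$-TMD. Then $\operatorname{Var}h(G)\le CL^2/n^2$ for $G\sim G(n,p)$.

**Proposition 3.2.** Let $k\ge3$ and $T\ge2$. With high probability, $\lceil e^{cn}\rceil$ independent graphs from $G(n,p)$ have pairwise $k$-TMD at least $cn^{-1/2-1/d}$.

Every $\pm1$ labeling of these graphs therefore extends to a function with Lipschitz constant $O(n^{5/6})$. By Lemma 3.1, a balanced deterministic task has Lipschitz constant $\Omega(n)$. The structural term of Maskey et al. (2026) multiplies this constant by the train–test distance, so it diverges at every subexponential sample size. Actual networks behave much better.

## 4 Generalization Bounds for $k$-MPNNs

### 4.1 Problem Setup and Assumptions

The training set consists of $N$ independent copies $(G_i,y_i)$ of $(G,y)$, where $G\sim G(n,p)$ and $y\in\{\pm1\}$. The conditional law of $y$ is arbitrary. The test margin loss is $\mathcal L^\gamma_{\rm te}(h)=\Pr(yh(G)\le\gamma)$, and $\widehat{\mathcal L}^\gamma_{\rm tr}(h)$ is the corresponding fraction of the training set.

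### 4.2 Main Results

**Theorem 4.1 (Uniform convergence).** There is $b=b(k)$ with the following property. Fix $A>0$ and a Lipschitz loss $\ell:\mathbb R\to[0,1]$. If $N\ge n^{\alpha_k}\log^bn$, then
$$\mathbb E\sup_{L(h)\le An}\Big|\,\mathbb E\,\ell(yh(G))-\frac1N\sum_{i=1}^N\ell(y_ih(G_i))\Big|\longrightarrow0 .$$

The proof is in Appendix C. It approximates every message, to precision $\varepsilon/n$, by a table indexed by first-round colors and boundedly many further bits. A matrix inequality then transfers this approximation from the population to the sample, one layer at a time.

**Theorem 4.2 (Memorization).** Let $k\ge4$ and $N\le cn^{\alpha_k}$. With high probability, every labeling $y_1,\dots,y_N$ admits a $k$-MPNN with $y_ih(G_i)>1$ for all $i$ and
$$L(h)\le Cn\left(\frac{N}{n^{\alpha_k}}\right)^{1/(2^k-2)}.$$
All its maps are piecewise linear, and hence are ReLU networks.

The proof is in Appendix D. Applied to independent random labels, it shows that the exponent in Theorem 4.1 is optimal.

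## 5 When Does Higher Order Hurt?

Consider the cycle task of Maskey et al. (2026), with the population median. Thus $y=1$ exactly when the total number of 3-cycles and 4-cycles of $G$ exceeds its median under $G(n,p)$.

Fix $\varepsilon\in(0,\frac12)$ and $\eta>0$. A network is *admissible* if $\widehat{\mathcal L}^1_{\rm tr}(h)\le\varepsilon$. It is a *smoothest fit* if it is admissible and its complexity is at most $1+\eta$ times the infimum over admissible networks.

**Theorem 5.1.** On the cycle task, the following hold with high probability.

- **i)** If $N\ge n^{\alpha_k}\log^bn$, smoothest fits exist and all satisfy $\mathcal L^0_{\rm te}(h)\le\varepsilon+o(1)$.
- **ii)** If $k\ge4$ and $N=o(n^{\alpha_k})$, all smoothest fits satisfy $\operatorname{Var}h(G)=o(1)$ and $\mathcal L^\gamma_{\rm te}(h)\ge\frac12-o(1)$ for each fixed $\gamma>0$. Some smoothest fit has $\mathcal L^0_{\rm te}(h)\ge\frac12-o(1)$.

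The proof is in Appendix E. With $n^2$ training graphs, for example, order three succeeds and order four fails. Order four can represent the correct rule at complexity $O(n)$, but it can memorize more cheaply.

Tuning a penalty does not remove the failure. For any $\lambda>0$, a minimizer of the training hinge loss plus $\lambda L(h)$ has complexity at most that of the memorizing network. Its output variance therefore also vanishes.

The two routes to expressivity thus have different costs. Counts of large cliques take a network beyond any prescribed WL level (Barceló et al., 2021), yet they leave the exponent at zero for $k\le3$. Each increase of the order beyond three raises it.

## 6 Conclusion

On dense random graphs, Lipschitz-regularized $k$-MPNNs have sample-size exponent $\max\{0,2^{k-1}-k-1\}$. Polynomial harm begins at order four, and it is caused by first-round colors that the training set does not fill.

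**Limitations.** The results are asymptotic for fixed $p$, $k$ and $T$, and the bounds differ by logarithmic factors. They do not explain experiments on small graphs. They concern Lipschitz constants, and make no claim about weight decay or gradient descent. In Theorem 5.1 ii), all smoothest fits fail at positive margin, whereas failure at margin zero is proved for some of them.

**Future Work.** It remains to determine how the threshold changes when $p\to0$, and for tasks that need complexity much larger than $n$.

## A Preliminaries for the Proofs

Put $s=k-1$, and let $V^{(i)}$ be the set of $i$-tuples of distinct vertices. For a tuple $u$, write $u_I=\{u_i:i\in I\}$. Let $\deg(S)$ be the number of common neighbors of $S$. A vertex pair *touches* $U$ if it has an endpoint in $U$. The *classes* of $U$ partition $V\setminus U$ by neighborhood in $U$. For $u\in V^s$ and $z\in V$, define
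$$q(u)=\big(\deg(u_I)\big)_{\emptyset\ne I\subseteq[s]}\in\mathbb Z^d,\qquad r(u,z)=\big(\deg(u_I\cup\{z\})\big)_{I\subsetneq[s]}\in\mathbb Z^d .$$
For $v=(u,z)$, the vector $Q(v)=(q(u),r(u,z))\in\mathbb Z^{2d}$ lists $\deg(v_I)$ for all $\emptyset\ne I\subsetneq[k]$.

The *color* of $u\in V^{(s)}$ is $\kappa(u)=(a(u),q(u))$. By inclusion–exclusion it determines the class sizes, and hence the edges touching $u$ up to relabeling.

The message $m^t_j(v)$ depends only on $v_{-j}$, so we regard messages as functions of $u\in V^s$. Set $m^0_j(u)=(\tau(u_1),\dots,\tau(u_s))$. For a fixed type, $x^t(v)$ is a $C$-Lipschitz function of the messages $m^{t'}_j(v_{-j})$ with $t'\le t$. The possible states of each layer form a set of diameter at most $C$.

**Lemma A.1.** Flip one vertex pair. If a tuple contains $i\in\{0,1,2\}$ of its endpoints, then the states or messages of that tuple change by at most $Cn^{i-2}$. The output changes by at most $CL(h)/n^2$, and the graph moves by at most $C/n^2$ in $k$-TMD.

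*Proof.* The type changes only if $i=2$. The vector $\tau(z)$ changes by $O(1/n)$ if $z$ is an endpoint, and by $O(1/n^2)$ otherwise. If $u$ contains $i$ endpoints, so does $(u,z)$, except for at most two $z$, for which it contains $i+1$. Averaging over $z$ thus preserves the bound, and induction on $t$ applies. The same induction bounds $\mathrm{TD}^t(v,v)$, using identity matchings. Finally, a fraction $O(n^{-i})$ of all tuples contain $i$ endpoints. ∎

Lemma 3.1 follows by the Efron–Stein inequality.

**Lemma A.2.** Let $U$, $\{z\}$, $W$ be disjoint with $|U|\le2k$, and let $S_1,\dots,S_D$ be distinct subsets of $U$. Condition on a set of pairs that includes all pairs touching $U$ and no pair between $z$ and $W$. Suppose that every class of $U$ has at least $cn$ vertices in $W$. Then $X=(\deg(S_i\cup\{z\}))_{i\le D}$ has point masses $O(n^{-D/2})$. Its masses at adjacent lattice points differ by $O(n^{-(D+1)/2})$.

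*Proof.* An edge from $z$ to a vertex with neighborhood $S_j$ in $U$ adds the vector $(\mathbf 1[S_i\subseteq S_j])_i$ to $X$. Ordered by $|S_j|$, these vectors form a unitriangular basis of $\mathbb Z^D$. In this basis, $X$ is a vector of independent $\operatorname{Bin}(\lfloor cn\rfloor,p)$ variables plus an independent integer vector. Each binomial has masses $O(n^{-1/2})$ and consecutive differences $O(n^{-1})$. Convolution preserves the resulting bounds. ∎

## B Proof of Proposition 3.2

Each coordinate of $Q(v)$ counts, for some $j$, the vertices $z$ for which $a(v[j\to z])$ lies in a fixed set. Hence $\mathrm{TD}^1(v,v')\ge\|Q(v)-Q(v')\|_\infty/n$. By induction, $\mathrm{TD}^t$ is nondecreasing in $t$. With $u=v_{-k}$ and $u'=v'_{-k}$, we obtain
$$\mathrm{TD}^T(v,v')\ge n^{-2}\sum_z\min_{z'}\|r(u,z)-r(u',z')\|_\infty .$$

Fix $H$, $u'$, and $u\in V^{(s)}$. Put $\rho=c_0n^{1/2-1/d}$, which tends to infinity. At most $n(3\rho)^d=(3c_0)^dn^{d/2}$ lattice points lie within $\rho$ of some $r(u',z')$.

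Split $V\setminus u$ into halves $V_1,V_2$, and reveal all pairs of $G$ except those between the halves. With probability $1-e^{-\Omega(n)}$, each class of $u$ has $cn$ vertices in $V_2$. The vectors $r(u,z)$, $z\in V_1$, are then independent, with point masses $O(n^{-d/2})$ by Lemma A.2. For small $c_0$, Hoeffding's inequality shows that at least $n/8$ of them avoid these lattice points, with probability $1-e^{-\Omega(n)}$. In that case $\mathrm{TD}^T(v,v')\ge\rho/(8n)$.

Take a union bound over $u$, $u'$ and the pairs of graphs. Since $v_{-k}\in V^{(s)}$ for a fraction $1-o(1)$ of all $v$, the claim follows. ∎

## C Proof of Theorem 4.1

Fix $\varepsilon\in(0,1)$. The notation $\tilde O$ hides a constant that may depend on $\varepsilon$, and a power of $\log n$ that depends only on $k$. Constants $C$ do not depend on $\varepsilon$. All estimates are uniform over networks, and $u,u'$ range over $V^{(s)}$.

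### Step 1: Good graphs

Call $U$ *balanced* if $|\deg(S)-p^{|S|}n|\le\sqrt n\log n$ for all $S\subseteq U$. This depends only on the pairs touching $U$. For $|U|\le2k$, it implies that each class has its expected size up to $O(\sqrt n\log n)$. The set $\mathcal C$ of colors of balanced tuples has size $\tilde O(n^{d/2})$.

Let $\Lambda\subset\mathbb Z^d$ be a cube centered, up to rounding, at $(p^{|I|+1}n)_{I\subsetneq[s]}$. Its side is a power of two between $6\sqrt n\log n$ and $12\sqrt n\log n$. A *cell* $B$ of level $l\ge0$ consists of a set $J\subseteq[s]$ and a proper dyadic subcube of $\Lambda$ of side $2^l$. Put $\delta_l=2^l/\sqrt n$. Then $\delta_l=\tilde O(1)$, and there are $\tilde O(\delta_l^{-d})$ cells of level $l$.

A vertex $z\notin u$ *lies in* $B$ if its neighborhood in $u$ is $u_J$ and $r(u,z)$ belongs to the subcube. Define
$$\xi_{u,z}(B)=\mathbf 1[z\text{ lies in }B]-\Pr(z\text{ lies in }B\mid\text{pairs touching }u),\qquad\Delta_u(B)=\sum_{z\notin u}\xi_{u,z}(B).$$

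**Lemma C.1.** With high probability, $G$ has the following properties, in which case we call it *good*.

- **(G1)** All sets of at most $2k$ vertices are balanced, and $|\tau(z)-\mathbb E\tau(z)|\le n^{-1/2}\log n$ for all $z$.
- **(G2)** Each value of $q$ is taken $\tilde O(1+n^{s-d/2})$ times on $V^{(s)}$. Each value of $Q$ is taken $\tilde O(1+n^{k-d})$ times on $V^{(k)}$. If $k=3$, each $u$ shares both a vertex and its value of $q$ with only $\tilde O(1)$ tuples.
- **(G3)** $\Delta_u(B)^2=\tilde O(1+n\delta_l^d)$ for every $u$ and every cell $B$ of level $l$.

*Proof.* (G1) follows from McDiarmid's inequality and a union bound. Let $\nu$ be an even integer of order $\log^2n$.

For (G2), fix a tuple $w$, and let $R$ count the tuples with the same value as $w$. Expand $\mathbb E[R^\nu\mathbf 1_{\rm(G1)}]$ as a sum over sequences $w^1,\dots,w^\nu$. Reveal the pairs touching $w$, and then those touching each new vertex of the sequence in turn. A tuple with $i$ new vertices can be chosen in $\tilde O(n^i)$ ways. For $i\ge1$, the number $D_i$ of its counts that involve a new vertex is $2^s-2^{s-i}$ for $q$, and $2^k-2^{k-i}-1$ for $Q$.

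Apply Lemma A.2 at each new vertex. Here $U$ is the revealed part of the current tuple, $W$ consists of the other unrevealed vertices, and we stop if $U$ is unbalanced. The tuple matches $w$ with probability $O(n^{-D_i/2})$. The exponent $i-D_i/2$ is convex in $i$. Its endpoint values are $0$ and $s-d/2$ for $q$ (at $i=0,s$), and $1-d/2$ and $k-d$ for $Q$ (at $i=1,k$). Note that $1-d/2\le\max\{0,k-d\}$. For the last claim of (G2), only $i\le1$ occurs and $D_1=2$. In each case the moment is at most the $\nu$-th power of a bound of the stated form. Markov's inequality and a union bound give (G2).

For (G3), condition on the pairs touching a balanced $u$. Let $Z\subseteq V\setminus u$ have at most $\nu$ vertices. Given $G[Z]$, the vectors $r(u,z)$, $z\in Z$, are independent. The conditional law of each is a shift by $O(|Z|)$ of a fixed law, and its unconditional law is a mixture of such shifts. Lemma A.2 therefore gives
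$$\big|\mathbb E[\xi_{u,z}(B)\mid G[Z]]\big|=\tilde O(\delta_l^d/\sqrt n),\qquad\mathbb E\big[|\xi_{u,z}(B)|\mid G[Z]\big]=O(\delta_l^d).\tag{1}$$
Expand $\mathbb E\Delta_u(B)^\nu$ according to which indices coincide. There are at most $\nu^\nu$ patterns. One with $i_1$ singletons and $i_2$ larger blocks contributes at most $\tilde O(\sqrt n\delta_l^d)^{i_1}\,O(n\delta_l^d)^{i_2}$, where $i_1+2i_2\le\nu$. Since $\delta_l=\tilde O(1)$, the moment is at most $\tilde O(1+n\delta_l^d)^{\nu/2}$. We conclude as before. ∎

We record two consequences for good graphs. First,
$$\sum_{B\text{ of level }l}\Delta_u(B)^2=\tilde O(n).\tag{2}$$
If $n\delta_l^d\ge1$, sum (G3) over the cells. Otherwise, combine (G3) with $\sum_B|\Delta_u(B)|\le2n$.

Second, each network has reference states $\bar x^t(a)$ such that
$$|x^t(v)-\bar x^t(a(v))|\le Cn^{-1/2}\log n\qquad\text{for all }v\in V^k.\tag{3}$$
Indeed, take two tuples of equal type in good graphs. Their initial states are this close by (G1). Their replacements $v[j\to z]$ can be matched by type, except for $O(\sqrt n\log n)$ vertices. By induction and the bounded diameter of the states, all their states are this close. Let $\bar x^t(a)$ be any one such state.

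### Step 2: Messages are close to tables

We use the orthogonal expansion of graph statistics (Janson, 1994). We also use hypercontractivity: a polynomial $Y$ of degree at most $D$ in independent Bernoulli($p$) variables satisfies $\mathbb EY^4\le C(p,D)(\mathbb EY^2)^2$ (O'Donnell, 2014, Chapter 10).

**Lemma C.2.** There is a statistic $\omega(u)=\omega(G,u)$, independent of the network, with values in a finite set $\Omega$ independent of $n$, such that the following holds. Let $m=m^t_j$ be any message, and put $\mu(\kappa(u))=\mathbb E[m(u)\mid\text{pairs touching }u]$.

- **(a)** $|\mu(a,q)-\mu(a,q')|\le C|q-q'|/n$.
- **(b)** If $U\supseteq u$ and $|U|\le k$, then $\mathbb E\big[|m(u)-\mu(\kappa(u))|\mid\text{pairs touching }U\big]\le C/n$.
- **(c)** Some function $\tilde m(u)$ of $(\kappa(u),\omega(u))$ satisfies $|\tilde m-\mu|\le C_\varepsilon/n$ and $\mathbb E|m-\tilde m|^2\le C\varepsilon^2/n^2$.

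*Proof.* Isomorphism invariance shows that $\mu$ depends only on the color. One passes from $(a,q)$ to $(a,q')$ by flipping $O(|q-q'|)$ pairs with exactly one endpoint in $u$. Lemma A.1 gives (a).

Condition on the pairs touching $u$. Expand $F=n(m-\mu)$ in the orthonormal basis
$$\chi_H=\prod_{e\in H}\frac{\mathbf 1[e\in G]-p}{\sqrt{p(1-p)}},$$
where $H$ ranges over sets of pairs avoiding $u$. Each flip changes $F$ by at most $C/n$, so $\sum_H|H|\,|\hat F(H)|^2\le C$. As $\hat F(\emptyset)=0$, this gives $\mathbb E|F|^2\le C$. Now resample the $O(n)$ pairs that touch $U$ but avoid $u$. This changes $m(u)$ by $O(1/n)$ and removes the additional conditioning, which proves (b).

The terms with $|H|>\varepsilon^{-2}$ have total squared norm at most $C\varepsilon^2$. Group the other nonempty $H$ by their isomorphism type $o$, with vertices labeled by their classes. There are $O_\varepsilon(1)$ types. Put $Y_o=|o|^{-1/2}\sum_{H\in o}\chi_H$, or $Y_o=0$ if the type does not occur. By invariance, the low-degree part of $F$ is $\sum_o\beta_o(\kappa)Y_o$, with $\sum_o|\beta_o(\kappa)|^2\le C$.

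The vector $Y=(Y_o)_o$ has bounded fourth moment. Round it to a fine grid inside a large ball, and replace it by zero outside. This gives $\omega$ with $\mathbb E|Y-\omega|^2\le\varepsilon^2$. Then $\tilde m=\mu+n^{-1}\sum_o\beta_o\omega_o$ satisfies (c). ∎

### Step 3: The error of one layer is linear in fixed features

Consider a message $m=m^t_j$ with $t\ge1$. For notation, take $j=k$ and $v=(u,z)$. Steps 3–5 apply to each position in the same way.

Write $g^t_k(x^{t-1}(v))=\Theta_{a(v)}(\mathbf m(v))$, where $\mathbf m(v)$ lists the earlier messages of $v_{-1},\dots,v_{-k}$ and $\Theta_a$ is $C$-Lipschitz. Let $\tilde{\mathbf m}(v)$ and $\boldsymbol\mu(v)$ list their approximations from Lemma C.2. Define
$$\hat m(u)=\frac1n\sum_{z\notin u}\Theta_{a(v)}(\tilde{\mathbf m}(v))+\frac1n\,\zeta(u),\qquad\zeta(u)=\sum_{z\in u}g^t_k\big(\bar x^{t-1}(a(v))\big).$$
Note that $\zeta(u)$ depends only on $a(u)$. On good graphs, (3) gives
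$$|m(u)-\hat m(u)|\le\frac Cn\sum_{z\notin u}|\mathbf m(v)-\tilde{\mathbf m}(v)|+o(1/n).\tag{4}$$

For a level-0 cell $B$ and $\boldsymbol\omega\in\Omega^k$, let $M_u(B,\boldsymbol\omega)$ count the $z$ lying in $B$ with $(\omega(v_{-1}),\dots,\omega(v_{-k}))=\boldsymbol\omega$. Put $\sigma_l^2=\delta_l^{2-d}/n$. Let $\phi(u)$ be the vector whose coordinates are

- $\sigma_l\Delta_u(B)$, for all cells $B$ of all levels $l$, and
- $\sigma_0M_u(B,\boldsymbol\omega)$, for all level-0 cells $B$ and all $\boldsymbol\omega$.

This vector has polynomial dimension and does not depend on the network.

**Lemma C.3.** There are matrices $W_\kappa$, $\kappa\in\mathcal C$, with $\|W_\kappa\|_F^2=\tilde O(1)$, such that on good graphs
$$n\big(\hat m(u)-\tilde m(u)\big)=W_{\kappa(u)}\phi(u).$$

*Proof.* Fix $\kappa=\kappa(u)$. The class $J$ of $z$ and the vector $r=r(u,z)$ determine $a(v)$ and all colors $\kappa(v_{-j})$. Hence we can write
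$$n\Theta_{a(v)}(\tilde{\mathbf m}(v))=\theta(J,r)+\psi(J,r,\boldsymbol\omega),\qquad\theta(J,r)=n\Theta_{a(v)}(\boldsymbol\mu(v)).$$
Lemma C.2(c) gives $|\psi|\le C_\varepsilon$. By (a), $\theta(J,\cdot)$ is $C$-Lipschitz, and we extend it to $\mathbb Z^d$ by Kirszbraun's theorem.

Let $\bar\theta(\kappa)$ be the expectation of $n^{-1}\sum_{z\notin u}\theta$ given the pairs touching $u$. Apply (b) to the earlier messages with $U=u\cup\{z\}$, and use the bounded diameter for the terms $z\in u$. This yields
$$|\bar\theta(\kappa)+\zeta(u)-n\mu(\kappa)|\le C.\tag{5}$$

We now telescope over scales, as in Dudley (1969). For a cell $B$ of level $l$, let $w(B)$ be the value of $\theta(J,\cdot)$ at the least corner of its cube, minus the value at the least corner of the parent cube. Then $|w(B)|\le C2^l$. For $r\in\Lambda$, the value $\theta(J,r)$ is a function of $J$ plus the sum of $w(B)$ over the cells containing $(J,r)$.

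On good graphs, $r\in\Lambda$ always. Given the pairs touching $u$, the event $r\notin\Lambda$ has probability $e^{-\Omega(\log^2n)}$, and on it the identity fails by $O(n)$. So on good graphs,
$$\frac1n\sum_{z\notin u}\theta-\bar\theta(\kappa)=\frac1n\sum_Bw(B)\Delta_u(B)+o(1),$$
where the last term depends only on $\kappa$.

By (5) and (c), $n(\hat m-\tilde m)$ therefore equals $n^{-1}\sum w\Delta_u+n^{-1}\sum\psi M_u$ plus a bounded function of $(\kappa,\omega(u))$. This function can be absorbed into $\psi$, because $\omega(u)$ is a coordinate of $\boldsymbol\omega$ and $\sum M_u=n-s$. The result is linear in $\phi(u)$. Level $l$ contributes
$$\tilde O(\delta_l^{-d})\,\frac{4^l}{n^2\sigma_l^2}=\tilde O(1)$$
to $\|W_\kappa\|_F^2$. The $M$-coordinates obey the same bound as level 0, and there are $O(\log n)$ levels. ∎

### Step 4: A single graph has small Gram matrices

For good $G$, let $\lambda_\kappa(G)$ be the operator norm of $\sum_{u:\kappa(u)=\kappa}\phi(u)\phi(u)^\top$. For other $G$, let it be zero. Put $\lambda_0=n^{\alpha_k+s-d/2}$.

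**Lemma C.4.** We have $\lambda_\kappa\le\tilde O(\lambda_0)+Z_\kappa$ with $Z_\kappa\ge0$. Here $Z_\kappa=0$ for $k\ne3$, and $\sum_\kappa\mathbb EZ_\kappa^2=\tilde O(n^{5/2})$ for $k=3$.

*Proof.* We bound the norm of the Gram matrix $\langle\phi(u),\phi(u')\rangle$, indexed by the tuples of color $\kappa$. It is the sum of an $M$-part and a $\Delta$-part.

A row sum of the $M$-part is at most $\sigma_0^2=n^{d/2-2}$ times the number of triples $(z,u',z')$, with $z\notin u$ and $z'\notin u'$, such that $Q(u,z)=Q(u',z')$. By (G2), it is at most
$$n^{d/2-1}\,\tilde O(1+n^{k-d})=\tilde O(\lambda_0).$$

By (2) and Cauchy–Schwarz, each entry of the $\Delta$-part is $\tilde O(1+n^{d/2-1})$ in absolute value. By (G2), there are $\tilde O(\sqrt n)$ rows if $k=2$, and $\tilde O(1)$ rows if $k\ge4$. In both cases the norm is $\tilde O(\lambda_0)$.

Now let $k=3$, so that $d=3$ and $\lambda_0=\sqrt n$. By (G2), the entries for intersecting $u,u'$ form a matrix of norm $\tilde O(\lambda_0)$. Let $Z_\kappa$ be the Frobenius norm of the remaining entries of the $\Delta$-part, or zero if $G$ is not good. Such an entry equals $\sum_l\sigma_l^2\Gamma_l$, where
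$$\sigma_l^2=\frac1{n\delta_l},\qquad\Gamma_l=\sum_{B\text{ of level }l}\Delta_u(B)\Delta_{u'}(B).$$
By Lemma A.2, disjoint $u,u'$ have equal colors and a balanced union with probability $O(n^{-3/2})$. Condition on pairs touching $u\cup u'$ that realize this event. As there are at most $n^4$ choices of $u,u'$, it suffices to show
$$\mathbb E[\Gamma_l^2\mathbf 1_{\rm good}]=\tilde O(n^2\delta_l^2).\tag{6}$$

Delete the terms $z\in u\cup u'$ from $\Delta_u$ and $\Delta_{u'}$. By (G3), this changes $\Gamma_l$ by $\tilde O(\sqrt n)=\tilde O(n\delta_l)$ on good graphs. The second moment of what remains is
$$\sum_{z_1,\dots,z_4}\sum_{B,B'}\mathbb E\big[\xi_{u,z_1}(B)\,\xi_{u',z_2}(B)\,\xi_{u,z_3}(B')\,\xi_{u',z_4}(B')\big].$$
Condition on the pairs among $z_1,\dots,z_4$. Factors belonging to different vertices become independent. Estimate (1) still holds, since only $O(1)$ further pairs at each $z_i$ have been fixed.

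Integrate out each vertex that occurs once. By (1), this gains a factor $n^{-1/2}$ per such vertex. Apart from these gains, each of the four factors is bounded by its cell indicator plus $\tilde O(\delta_l^3)$. The sum over $B'$ is then $\tilde O(1)$. The sum over $B$ is at most $\tilde O(\delta_l^3)$ plus the indicator that $r(u,z_1)$ and $r(u',z_2)$ lie in a common level-$l$ subcube.

If $z_1\ne z_2$, this event has probability $O(\delta_l^3)$. If $z_1=z_2=z$, consider the four counts $\deg(\{x,z\})$, $x\in u\cup u'$. They have joint point masses $O(n^{-2})$ by Lemma A.2, and the event confines them to $\tilde O(4^ln)$ points. Its probability is thus $\tilde O(\delta_l^2)$.

A quadruple with $i$ singletons therefore contributes $\tilde O(n^{-i/2}\delta_l^2)$. There are $O(n^{2+i/2})$ such quadruples, which proves (6). ∎

### Step 5: From the population to the sample

For a vector-valued $F(G,u)$, consider the quantity $\mathbf 1_{\rm good}(G)\operatorname{avg}_u|F(G,u)|^2$. Let $\|F\|_{\rm pop}^2$ be its expectation and $\|F\|^2_{\rm tr}$ its training average.

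We compare the two by a matrix Chernoff bound, as Cohen et al. (2013) do for least squares. The form we need is the following (Tropp, 2012, Theorem 1.1). If $X_i$ are independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i\preceq I$, then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge6\Big)\le D(e/6)^{6/R}.$$

**Lemma C.5.** Let $b=b(k)$ be large enough. With high probability, all functions $F=W_{\kappa(u)}\phi(u)$ obeying the norm bound of Lemma C.3 simultaneously satisfy
$$\|F\|_{\rm tr}^2\le6\|F\|^2_{\rm pop}+o(1).$$

*Proof.* Put $\lambda_*=\lambda_0\log^{b'}n$. For large $b'$, Lemma C.4 gives $\lambda_\kappa\mathbf 1[\lambda_\kappa>\lambda_*]\le4Z_\kappa^2/\lambda_*$. Consider the contribution to $\|F\|^2_{\rm tr}$ of the pairs $(G_i,\kappa)$ with $\lambda_\kappa(G_i)>\lambda_*$. It is zero for $k\ne3$. For $k=3$, its supremum over $F$ has expectation $\tilde O(n^{-2}n^{5/2})/\lambda_*$. Fix $b'$ so that this is $o(1)$.

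For the other pairs, define
$$S_\kappa(G)=\frac{\mathbf 1[G\text{ good},\ \lambda_\kappa\le\lambda_*]}{|V^{(s)}|}\sum_{\kappa(u)=\kappa}\phi(u)\phi(u)^\top,\qquad A_\kappa=\mathbb ES_\kappa+\frac{\lambda_*\log^2n}{N|V^{(s)}|}\,I .$$
Apply the Chernoff bound to $X_i=N^{-1}A_\kappa^{-1/2}S_\kappa(G_i)A_\kappa^{-1/2}$, with $R=\log^{-2}n$. A union bound shows that, with high probability, $N^{-1}\sum_iS_\kappa(G_i)\preceq6A_\kappa$ for all $\kappa\in\mathcal C$. These pairs then contribute at most
$$6\sum_\kappa\operatorname{tr}(W_\kappa A_\kappa W_\kappa^\top)\le6\|F\|_{\rm pop}^2+\frac{\tilde O(n^{\alpha_k})\log^{b'}n}{N}.$$
The last term is $o(1)$ for large $b$. ∎

### Step 6: Completing the proof

Append $k$ layers to the network, of which the $j$-th averages the state over position $j$. The final message $m^*(u)$ equals $n^{-k}\sum_vx^T(v)$ for every $u$. Steps 1–5 apply to this network of depth $T+k$.

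Lemma C.2(c) gives $n\|m-\tilde m\|_{\rm pop}\le C\varepsilon$ for every message. If $v$ is uniform on $V^{(k)}$, each $v_{-j}$ is uniform on $V^{(s)}$. Thus (4) and Jensen's inequality give, in either seminorm,
$$n\|m^t_j-\hat m^t_j\|\le C\max_{t'<t,\;j'}n\|m^{t'}_{j'}-\tilde m^{t'}_{j'}\|+o(1).\tag{7}$$
It follows that $n\|\hat m-\tilde m\|_{\rm pop}\le C\varepsilon+o(1)$. By Lemmas C.3 and C.5, with high probability $n\|\hat m-\tilde m\|_{\rm tr}\le C\varepsilon+o(1)$ for all networks and all layers $t\ge1$.

The messages $m^0_j$ do not depend on the network. By Markov's inequality, $\max_jn\|m^0_j-\tilde m^0_j\|_{\rm tr}\le\sqrt\varepsilon$ with probability at least $1-C\sqrt\varepsilon$. On these events, induction with (7) gives, for all networks and in both seminorms,
$$n\|m^*-\tilde m^*\|\le C\sqrt\varepsilon+o(1).$$

Now let $L(h)\le An$. Replace the loss $\ell(yh(G))$ by
$$\mathbf 1_{\rm good}(G)\operatorname{avg}_u\ell\big(y\,f^{\rm out}(\tilde m^*(u))\big).$$
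With high probability, only a fraction $o(1)$ of the training graphs are not good. So the replacement changes the expectation and the training average by at most $CA\operatorname{Lip}(\ell)\sqrt\varepsilon+o(1)$.

The new loss integrates a $[0,1]$-valued function against a measure $\pi_{G,y}$. This measure is the law of $(\kappa(u),\omega(u),y)$ for uniform $u$ if $G$ is good, and zero otherwise. It does not depend on the network and lives on a fixed set of size $\tilde O(n^{d/2})$. By (G2), $\|\pi_{G,y}\|_2^2=\tilde O(n^{-s}+n^{-d/2})$. Independence and Cauchy–Schwarz give
$$\mathbb E\Big\|\frac1N\sum_i\pi_{G_i,y_i}-\mathbb E\pi_{G,y}\Big\|_1^2=\frac{\tilde O(1+n^{d/2-s})}{N}=o(1)$$
for large $b$, because $d/2-s\le\alpha_k$.

The expectation in Theorem 4.1 is therefore at most $C(1+A\operatorname{Lip}(\ell))\sqrt\varepsilon+o(1)$. Since $b$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. ∎

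## D Proof of Theorem 4.2

**Step 1: Every graph has many private count vectors.** Put $\rho=c_0(n^{\alpha_k}/N)^{1/(2d)}$, with $c_0$ chosen below. Taking the constant $c$ in the theorem small ensures $\rho\ge1$. Let $S_i=\{Q(v):v\in V^k\}$, computed in $G_i$.

Fix $i$ and condition on the other graphs. Call a tuple of $G_i$ *shared* if its vector $Q$ is within $\ell_\infty$-distance $\rho$ of $\bigcup_{i'\ne i}S_{i'}$. The number of such lattice points is at most
$$Nn^k(3\rho)^{2d}=(3c_0)^{2d}n^d.$$

Take $\lfloor n/2k\rfloor$ disjoint tuples in $V^{(k)}$. Condition on the graph induced by their vertices, and let $W$ be the set of remaining vertices. The vectors $Q$ of these tuples are now independent. For one tuple, reveal the pairs to $W$ one vertex at a time. All classes have $cn$ vertices in $W$, except with probability $e^{-\Omega(n)}$. Lemma A.2 then shows that $Q$ has point masses $O(n^{-d})$.

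For small $c_0$, each tuple is thus shared with probability at most $1/8$. The probability that at least a quarter of the family is shared is $e^{-\Omega(n)}$.

Following Hoeffding (1963), we average over families. If at least half of $V^{(k)}$ is shared, then a uniformly random family is at least a quarter shared with probability at least $1/3$. So the former event also has probability $e^{-\Omega(n)}$. By a union bound, with high probability at least a third of $V^k$ is unshared in every $G_i$.

**Step 2: The network.** A constant labeling is fitted by a constant network. Otherwise, let $S^\pm=\bigcup_{y_i=\pm1}S_i$, and use the distance classifier of von Luxburg and Bousquet (2004):
$$F(x)=\tfrac12\big(\operatorname{dist}_\infty(x,S^-)-\operatorname{dist}_\infty(x,S^+)\big).$$
It is piecewise linear and 1-Lipschitz. In $G_i$, we have $y_iF(Q(v))\ge0$ for all $v$, and $y_iF(Q(v))\ge\rho/2$ for unshared $v$. Hence
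$$h(G)=\frac7\rho\,n^{-k}\sum_vF(Q(v))$$
satisfies $y_ih(G_i)\ge7/6$.

Each coordinate of $Q(v)/n$ is an average over $z$ of a linear function of the one-hot type of some $v[j\to z]$. The first layer can therefore compute $x^1(v)=cF(Q(v))/n$ with 1-Lipschitz maps. Later layers average over the first position, which preserves the mean over $V^k$. The readout is linear, with constant $7n/(c\rho)$. Since $2d=2^k-2$, this is the stated bound. ∎

## E Proof of Theorem 5.1

Let $X$ be the total number of 3-cycles and 4-cycles, and expand it in the basis $\chi_H$ over all vertex pairs. The sets $H$ spanning $i\ge2$ vertices contribute $O(n^{8-i})$ to its variance, and single edges contribute $\Theta(n^6)$. So the standardized versions of $X$ and $|E(G)|$ differ by $o(1)$ in $L^2$, a classical fact (Janson, 1994). By the central limit theorem, the standardized median of $X$ tends to zero, and $\Pr(y=1)\to\frac12$.

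**i)** For a large constant $A_0$ and all large $n$, the function
$$h_0(G)=\frac{A_0}n\Big(|E(G)|-p\binom n2\Big)$$
consequently has $\mathcal L^1_{\rm te}(h_0)\le\varepsilon/2$. Averaging the indicator that $v_1v_2$ is an edge gives $2|E(G)|/n^2$, so $h_0$ is a $k$-MPNN of complexity $O(n)$. As $N\to\infty$, it is admissible with high probability.

If the infimum of admissible complexities is zero, it is attained by a constant network. Smoothest fits therefore exist, and all have complexity $O(n)$. Apply Theorem 4.1 to $\ell(x)=\min\{1,\max\{0,1-x\}\}$. This gives
$$\mathcal L^0_{\rm te}(h)\le\widehat{\mathcal L}^1_{\rm tr}(h)+o(1)\le\varepsilon+o(1).$$

**ii)** By Theorem 4.2, smoothest fits exist and have complexity $o(n)$. By Lemma 3.1, they have variance $o(1)$. If $\mathbb Eh\ge0$, Chebyshev's inequality gives $\Pr(h(G)<-\gamma)=o(1)$. Hence
$$\mathcal L^\gamma_{\rm te}(h)\ge\Pr(y=-1)-o(1)=\tfrac12-o(1).$$
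The case $\mathbb Eh<0$ is symmetric.

Finally, put $\eta'=\sqrt{1+\eta}-1$, and choose an admissible $h$ whose complexity is at most $1+\eta'$ times the infimum. Let $h'=(1+\eta')h+\eta'$ if $\mathbb Eh\ge0$, and $h'=(1+\eta')h-\eta'$ otherwise. Since $y_ih(G_i)>1$ implies $y_ih'(G_i)>1$, the network $h'$ is a smoothest fit. It has variance $o(1)$ and $|\mathbb Eh'|\ge\eta'$. It therefore predicts one fixed class with probability $1-o(1)$, and $\mathcal L^0_{\rm te}(h')\ge\frac12-o(1)$. ∎
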